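# ELEMENTARY PROOFS OF THE LOCAL ERROR BOUND FOR AFFINE VARIATIONAL INEQUALITIES AND OF LINEAR CONVERGENCE OF MATRIX SPLITTING IN THE SYMMETRIC CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Tseng proved that the natural residual of a solvable affine variational inequality gives a local error bound. They deduced that, when the matrix is symmetric and the associated quadratic is bounded below on the feasible set, the matrix splitting algorithm with a regular splitting and relatively small errors converges linearly. Short, mutually independent proofs of both theorems are given. The convergence theorem is obtained by completing the square on each face that the iterates visit infinitely often. Its proof uses no error bound, no multipliers, and no information about the solution set, and it gives an explicit asymptotic rate. The error bound is obtained from the Kuhn–Tucker conditions and linear algebra, without the theorems of Hoffman or Robinson.

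**Key words.** affine variational inequality, quadratic programming, error bound, matrix splitting, linear convergence

**AMS(MOS) subject classifications.** 90C20, 90C33, 65K15

## 1. Introduction

Fix an $n\times n$ matrix $M$, a vector $q\in\Re^n$, and a nonempty polyhedral set
$$X=\{\,x\in\Re^n \mid Ax\ge b\,\},$$
where $A$ has $m$ rows. The affine variational inequality problem asks for an $x^*\in X$ such that
$$\langle Mx^*+q,\;z-x^*\rangle\ge 0\qquad\forall z\in X. \tag{1.1}$$
Its solution set $X^*$ is the zero set of the natural residual
$$R(x)=x-[x-Mx-q]^+, \tag{1.2}$$
where $[\cdot]^+$ is the orthogonal projection onto $X$. For symmetric $M$, the solutions are the stationary points over $X$ of the possibly nonconvex function
$$f(x)=\tfrac12\langle x,Mx\rangle+\langle q,x\rangle. \tag{1.3}$$

Luo and Tseng [LuT92] established two theorems about this problem, assuming that $X^*$ is nonempty. Their Theorem 2.3 bounds the distance from a feasible $x$ to $X^*$ by a multiple of $\|R(x)\|$ when the residual is small. Their Theorem 3.2 states that the matrix splitting algorithm described in §3 converges linearly if $M$ is symmetric and $f$ is bounded below on $X$. The difficulty in the latter is that neither $X^*$ nor the level sets of $f$ need be bounded, so the iterates are not known in advance to have a cluster point.

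The proof in [LuT92] derives the error bound from Hoffman's lemma [Hof52]. It then shows that the connected components of $X^*$ are a positive distance apart and that $f$ is constant on each. Finally, it traps the solutions nearest to the iterates in one component and compares objective values. The error bound also follows from Robinson's theorem on polyhedral multifunctions [Rob81], a route extended to Hilbert spaces in [LTY23]. Later analyses of related algorithms [Tua15], [CLY18] retain both the error bound and the description of the components.

A second approach uses Łojasiewicz inequalities. Forti, Nistri, and Quincampoix [FNQ06] used one to prove exponential convergence of a continuous-time method for nonconvex quadratic programming. Li and Pong [LiP18] obtained the exponent $1/2$ for a quadratic plus a polyhedral function, by way of the Luo–Tseng error bound. These inequalities are local, and the usual convergence theorems built on them require a cluster point [ABS13]. The remaining question of boundedness is discussed in [CLY18, §1].

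We prove both theorems of [LuT92] directly. For the convergence theorem, the observation is that an iterate need not be compared with a nearby solution. On the affine hull of a face visited infinitely often, $f$ is an unconstrained quadratic whose gradient tends to zero along those visits. Completing the square bounds the gap between $f$ and a constant by a multiple of the squared gradient. Since the objective values decrease, this constant is the same for all such faces, namely the limit of the objective values. This replaces Hoffman's lemma, the error bound, and the study of the components, and it requires no cluster point.

The individual ingredients are known. The gradient inequality for an unconstrained quadratic is classical (see, e.g., [Fee18, Lemma 3.1]), and its use to obtain a linear rate goes back to Polyak [Pol63]. Restricting a subgradient to a face is the polyhedral case of the projection formula of Bolte, Daniilidis, Lewis, and Shiota [BDLS07]. The closest work in technique that we know is that of Chen, Pan, and Qi [CPQ26, Props. 3.1 and 3.4], who combine this formula with the spectra of quadratic forms on faces to compute Łojasiewicz exponents on the unit sphere, where the domain is compact. Our contribution is to apply such estimates on entire affine hulls along the iterates, which yields convergence and its rate at once.

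Section 2 treats the error bound for arbitrary $M$. Section 3 treats convergence for symmetric $M$ and can be read without §2. Section 4 contains some remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $d(x,X^*)$ is the distance from $x$ to $X^*$. We write $A_i$ for row $i$ of $A$ and $A_I$ for the submatrix with rows indexed by $I$, and similarly for vectors. Linear convergence of iterates is meant in the root sense. Constants in $O(\cdot)$ do not depend on the index $r$.

## 2. The local error bound

The only fact about polyhedra needed here is the Kuhn–Tucker description of the projection: $z=[y]^+$ if and only if some $\lambda\in\Re^m$ satisfies $z-y=A^T\lambda$ and
$$Az-b\ge0,\qquad \lambda\ge0,\qquad \lambda_i(A_iz-b_i)=0\quad\forall i. \tag{2.1}$$
In particular, (2.1) and $Mz+q=A^T\lambda$ together imply $z\in X^*$. We also use the following fact about linear *equations*.

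**LEMMA 2.1.** *Let $T$ be an affine map between Euclidean spaces, and suppose that $T(u^r)\to0$. Then there are points $\bar u^r$ with $T(\bar u^r)=0$ and $\|u^r-\bar u^r\|=O(\|T(u^r)\|)$.*

*Proof.* The range of $T$ is an affine subspace, hence closed, so it contains $0$. It therefore equals the range of the linear part $G$ of $T$. Let $S$ be a linear right inverse of $G$ on this range, and take $\bar u^r=u^r-ST(u^r)$. □

The idea of the next proof is to set to zero every slack and multiplier that is at most of the order of the residual. The others are too large to change sign under this correction. Sorting constraints along a subsequence is a familiar device in the theory of error bounds. Here it delivers feasibility and complementarity in one step.

**THEOREM 2.2.** *Suppose that $X^*\neq\emptyset$. There are $\eta>0$ and $\tau>0$ such that*
$$d(x,X^*)\le\tau\|R(x)\|$$
*for every $x\in\Re^n$ with $\|R(x)\|\le\eta$.*

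*Proof.* Otherwise there are points $x^r$ for which the numbers $\rho_r=\|R(x^r)\|$ are positive and
$$\rho_r\to0,\qquad d(x^r,X^*)/\rho_r\to\infty. \tag{2.2}$$
Let $z^r=[x^r-Mx^r-q]^+$, with multiplier $\lambda^r$. Then $\|x^r-z^r\|=\rho_r$, the pair $(z^r,\lambda^r)$ satisfies (2.1), and
$$Mz^r+q-A^T\lambda^r=(x^r-z^r)-M(x^r-z^r)=O(\rho_r). \tag{2.3}$$

Put $w(z,\lambda)=(Az-b,\lambda)\in\Re^{2m}$. After passing to a subsequence, each of the $2m$ nonnegative sequences $w_j(z^r,\lambda^r)/\rho_r$ either is bounded or tends to infinity. Let $J$ index the bounded ones. By (2.1), $J$ contains at least one of $i$ and $m+i$ for each $i\le m$.

By (2.3) and the choice of $J$, the affine map
$$T(z,\lambda)=\big(Mz+q-A^T\lambda,\;w_J(z,\lambda)\big)$$
is $O(\rho_r)$ at $(z^r,\lambda^r)$. Lemma 2.1 gives zeros $(\bar z^r,\bar\lambda^r)$ of $T$ within $O(\rho_r)$ of $(z^r,\lambda^r)$. At these zeros, $w_j=0$ for $j\in J$, so complementarity holds. For $j\notin J$ and large $r$,
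$$w_j(\bar z^r,\bar\lambda^r)\ge w_j(z^r,\lambda^r)-O(\rho_r)>0.$$
Thus, for large $r$, the pair $(\bar z^r,\bar\lambda^r)$ satisfies (2.1) and $M\bar z^r+q=A^T\bar\lambda^r$, so $\bar z^r\in X^*$. But $\|x^r-\bar z^r\|=O(\rho_r)$, contrary to (2.2). □

## 3. Linear convergence in the symmetric case

From now on $M$ is symmetric, so $\nabla f(x)=Mx+q$. We do not assume that $X^*$ is nonempty. Take a regular splitting of $M$, that is,
$$M=B+C,\qquad B-C\ \text{positive definite}, \tag{3.1}$$
where $B$ and $C$ need not be symmetric. Let $\gamma>0$ be the least eigenvalue of the symmetric part of $B-C$, and fix $\epsilon\in(0,\gamma/2]$. The following is the algorithm of Pang [Pan82], with error vectors of the kind introduced by Mangasarian [Man91], in the form analyzed in [LuT92].

**MATRIX SPLITTING ALGORITHM.** Start from any $x^0\in X$. For $r=0,1,\dots$, find $x^{r+1}$ and $h^r$ such that
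$$x^{r+1}=[x^{r+1}-Bx^{r+1}-Cx^r-q+h^r]^+, \tag{3.2}$$
$$\|h^r\|\le(\gamma/2-\epsilon)\,\|x^{r+1}-x^r\|. \tag{3.3}$$

In [LuT92], $(B,C)$ is also required to be a $Q$-splitting, which serves only to ensure that the iterates exist. Our results apply to every sequence satisfying (3.2) and (3.3).

We begin with a lemma on unconstrained quadratics.

**LEMMA 3.1.** *Let $g(u)=\frac12\langle u,Hu\rangle+\langle p,u\rangle+g(0)$ with $H$ symmetric, and let $\mu>0$ be a lower bound for the positive eigenvalues of $H$. If $\nabla g(u^r)\to0$, then $g(u^r)$ has a finite limit $c$, and*
$$g(u^r)-c\le\frac{\|\nabla g(u^r)\|^2}{2\mu}\qquad\forall r.$$

*Proof.* After an orthogonal change of variables, $H$ is diagonal with entries $\alpha_i$, and $\partial_ig(u)=\alpha_iu_i+p_i$. If $\alpha_i=0$, this derivative is the constant $p_i$, which must vanish because $\nabla g(u^r)\to0$. Completing the square in the other variables gives a constant $c$ such that
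$$g(u)=c+\sum_{\alpha_i\ne0}\frac{(\partial_ig(u))^2}{2\alpha_i}\qquad\forall u.$$
Both assertions follow. □

For each $I\subseteq\{1,\dots,m\}$, let the columns of $Z_I$ be an orthonormal basis of $\{y\mid A_Iy=0\}$. (If this space is $\{0\}$, then $Z_I$ has no columns and the corresponding quadratic below is a constant.) Fix a lower bound $\mu>0$ for the positive eigenvalues of the finitely many matrices $Z_I^TMZ_I$, and put
$$\kappa=\|C\|+\gamma/2,\qquad \theta=\frac{\kappa^2}{\kappa^2+2\mu\epsilon}\in(0,1).$$

**THEOREM 3.2.** *Let $M$ be symmetric, and let $\{x^r\}$ be generated by the matrix splitting algorithm (3.1)–(3.3). Suppose that $\{f(x^r)\}$ is bounded below, as it is when $f$ is bounded below on $X$. Then $\{x^r\}$ converges to some $x^*\in X^*$, and $\|x^r-x^*\|=O(\theta^{r/2})$.*

*Proof.* For $r\ge1$, put $s^r=x^r-x^{r-1}$ and $v^r=Cs^r+h^{r-1}$. By (3.1)–(3.3) and the variational characterization of the projection, $x^r\in X$ and
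$$\langle\nabla f(x^r)-v^r,\;z-x^r\rangle\ge0\quad\forall z\in X,\qquad\quad \|v^r\|\le\kappa\|s^r\|. \tag{3.4}$$
Taking $z=x^{r-1}$ gives the usual descent estimate:
$$
\begin{aligned}
f(x^{r-1})-f(x^r)&=-\langle\nabla f(x^r),s^r\rangle+\tfrac12\langle s^r,Ms^r\rangle\\
&\ge-\langle v^r,s^r\rangle+\tfrac12\langle s^r,Ms^r\rangle\\
&=\tfrac12\langle s^r,(B-C)s^r\rangle-\langle h^{r-1},s^r\rangle\;\ge\;\epsilon\|s^r\|^2.
\end{aligned}\tag{3.5}
$$
Hence $f(x^r)$ decreases to a finite limit $f^\infty$, and $s^r\to0$. Write $e_r=f(x^r)-f^\infty\ge0$.

Let $I_r=\{i\mid A_ix^r=b_i\}$. If $A_{I_r}y=0$, then $x^r\pm ty\in X$ for small $t>0$, so (3.4) shows that $\nabla f(x^r)-v^r$ is orthogonal to $y$. Therefore
$$\|Z_{I_r}^T\nabla f(x^r)\|=\|Z_{I_r}^Tv^r\|\le\kappa\|s^r\|. \tag{3.6}$$

Consider a set $I$ that equals $I_r$ for infinitely many $r$, and choose $a$ with $A_Ia=b_I$. For these $r$ we can write $x^r=a+Z_Iu^r$. The quadratic $g(u)=f(a+Z_Iu)$ has Hessian $Z_I^TMZ_I$, and (3.6) gives $\|\nabla g(u^r)\|\le\kappa\|s^r\|\to0$. Lemma 3.1 applies along this subsequence, with $c=\lim g(u^r)=f^\infty$, and yields
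$$e_r\le\frac{\kappa^2}{2\mu}\|s^r\|^2. \tag{3.7}$$
There are only finitely many index sets, so for all large $r$ the set $I_r$ is one that occurs infinitely often. Thus (3.7) holds for all large $r$.

By (3.5) and (3.7), $2\mu\epsilon\,e_r\le\kappa^2(e_{r-1}-e_r)$, that is, $e_r\le\theta e_{r-1}$, for all large $r$. Using (3.5) again, $\epsilon\|s^r\|^2\le e_{r-1}=O(\theta^r)$. Summing a geometric series shows that $x^r$ converges to some $x^*\in X$ with $\|x^r-x^*\|=O(\theta^{r/2})$. Letting $r\to\infty$ in (3.4) gives (1.1), so $x^*\in X^*$. □

Luo and Tseng asked what can be said when $f$ is not bounded below on $X$ [LuT92, §4]. The same argument gives an answer.

**COROLLARY 3.3.** *Let $M$ be symmetric, and let $\{x^r\}$ be generated by (3.1)–(3.3). Exactly one of the following holds:*

(a) *$\{x^r\}$ converges linearly to an element of $X^*$.*

(b) *$\liminf_r\|x^r-x^{r-1}\|>0$ and $\limsup_r f(x^r)/r<0$.*

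*Proof.* The derivations of (3.5) and (3.6) did not use a lower bound on $f$. If $\liminf_r\|s^r\|>0$, then summing (3.5) gives (b). Otherwise, take a subsequence along which $s^r\to0$ and $I_r$ is constant. By (3.6) and Lemma 3.1, applied to $g$ as above, $f(x^r)$ has a finite limit along this subsequence. The monotone sequence $\{f(x^r)\}$ is then bounded below, and Theorem 3.2 gives (a). Clearly (a) and (b) exclude each other. □

## 4. Concluding remarks

Theorems 2.2 and 3.2 contain Theorems 2.3 and 3.2 of [LuT92], respectively. The proof of Theorem 3.2 uses the algorithm only through (3.4) and the decrease $f(x^{r-1})-f(x^r)\ge\epsilon\|s^r\|^2$, which are the relative error and sufficient decrease conditions of [ABS13]. It therefore applies to any feasible sequence with these two properties and objective values bounded below. In particular, as in [LuT92], the splitting may vary with $r$, provided that the same $\epsilon$ and $\kappa$ serve throughout.

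The factor $\theta$ is explicit and can be chosen independently of $q$, $b$, and $x^0$. It is an asymptotic rate: we have not estimated the index from which (3.7) holds. Likewise, the proof of Theorem 2.2 gives no values for $\eta$ and $\tau$. Symmetry of $M$ is used throughout §3, and the argument says nothing about convergence in the nonsymmetric case.
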